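# Inductive piercings and convex place fields with prescribed areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural code records which sets of neurons fire together, but not how often. We ask which Euler diagrams can be redrawn with convex place fields in a bounded convex stimulus space so that all regions, the outer one included, have arbitrary prescribed positive areas. Among diagrams whose curves meet only in finitely many double crossings, these are exactly the well-formed diagrams of $1$-inductively pierced codes. For such diagrams we construct exact drawings by convex polygons, in any open convex planar stimulus space and for any occupancy measure that vanishes on lines. Every other well-formed code has codeword frequencies that convex sets cannot approximate to within an absolute constant, in any dimension and under any log-concave measure. This follows from a dimension-free inequality for the Venn regions of three convex sets.

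## 1. Introduction

A place cell is a neuron that is active while an animal is in a particular part of its environment, called the *place field* of the cell [OD71]. Place fields are commonly modeled by convex sets $U_1,\dots,U_n$ in a stimulus space $X$. Each point of $X$ produces a *codeword* $c\in\{0,1\}^n$ recording the fields that contain it, and the codewords that occur form a *neural code* $\mathcal C$.

A recording also shows how often each codeword occurs. If the position of the animal has distribution $\mu$, the frequency of $c$ is

$$w(c)=\mu\Big(\bigcap_{c_i=1}U_i\ \setminus\bigcup_{c_j=0}U_j\Big). \tag{1}$$

For an animal that explores a planar environment uniformly, these frequencies are the relative areas of the zones in the Euler diagram of the fields. A drawing faithful to the data should reproduce them. This leads to our question: *which codes can be drawn with convex place fields whatever the frequencies of their codewords are?*

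Without frequencies, the drawing problem has been studied through the theory of piercings of Stapleton *et al.* [SZHR11]. Gross, Obatake and Youngs [GOY18] brought this theory to neural codes and showed how to recognize $1$-inductively pierced codes from the canonical form of the neural ideal. Lienkaemper [Lie18] realized every $k$-inductively pierced code by balls in $\mathbb R^{k+1}$. Curry, Jeffs, Youngs and Zhao [CJYZ22] characterized these codes for all $k$ and found the least dimension of a well-formed realization by balls. These results do not prescribe the sizes of the zones.

Diagrams with prescribed areas are called *area-proportional* in information visualization [CR03]. There is a general method for drawing them if the curves need not be convex [SRH11]. For convex curves, the closest work we know concerns three sets. Rodgers *et al.* [RFSH10] draw several families of three-set area specifications with convex polygons. The observation that some three-set specifications have no convex drawing in the plane is, to our knowledge, due to Chow [Cho07]. The property of admitting *all* area assignments is known in graph drawing as *area-universality*, and has been studied for straight-line drawings [Tho92, Kle18] and rectangular layouts [EMSV12].

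We classify the convexly area-universal diagrams with any number of curves, assuming that the curves meet only in finitely many double crossings and that the area of the outer region is also prescribed. They are exactly the well-formed diagrams of $1$-inductively pierced codes (Theorem 5.1). Connectedness of the zones is part of the conclusion. Thus a class of codes introduced for the sake of a drawing algorithm has a purely metric description.

For the remaining well-formed codes, raising the dimension does not help. We prove that there is an absolute constant $\kappa>0$ such that the frequencies (1) of three convex sets, under any log-concave measure in any dimension, satisfy

$$w(100)+w(010)+w(111)\ \ge\ \kappa\,\min\{w(110),\,w(101),\,w(011)\}.$$

Informally, a neuron with a convex field cannot fire as the exclusive-or of two others that overlap substantially. The constant comes from a compactness argument and is not explicit.

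Section 2 fixes notation and describes the diagrams of $1$-inductively pierced codes. In Section 3 we construct the drawings. In Section 4 we prove the inequality above, together with a second obstruction that comes from disconnected zones. Section 5 assembles the classification.

## 2. Definitions and Notation

### 2.1. Euler diagrams and $1$-inductively pierced codes

An *Euler diagram* $d$ is a family of labeled simple closed curves $\lambda_1,\dots,\lambda_n$ in $\mathbb R^2$. The *field* $U_i$ is the open set enclosed by $\lambda_i$. We call $d$ *generic* if any two curves have finitely many common points, they cross at each of them, and no point lies on three curves.

The *regions* of $d$ are the components of the complement of the curves. Each region has a codeword, and these form the code $\mathcal C(d)$. A *zone* is the union of the regions with a given codeword. A generic diagram is *well-formed* if every zone is a single region, and a code is *well-formed* if it is the code of a well-formed diagram.

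Deleting the crossings breaks the curves into *arcs*; a curve without crossings counts as one arc. Each arc borders two distinct regions. A *site* is a region or an arc. The *crossing graph* of $d$ has the curves as vertices, with two curves adjacent if they cross.

We identify codewords with their supports, and write $\mathcal C-i$ for the code obtained by deleting coordinate $i$.

**Definition 2.1** ([SZHR11, GOY18]). Neuron $i$ is a *$k$-piercing* of $\mathcal C$ if there are disjoint sets $Z,\Lambda\subseteq[n]\setminus\{i\}$ with $|\Lambda|=k$ such that

1. $Z\cup\Lambda'\in\mathcal C$ for all $\Lambda'\subseteq\Lambda$, and
2. the codewords containing $i$ are exactly the sets $Z\cup\Lambda'\cup\{i\}$ with $\Lambda'\subseteq\Lambda$.

A code is *$1$-inductively pierced* if it is the code $\{\emptyset\}$ on no neurons, or it has a $0$- or $1$-piercing $i$ such that $\mathcal C-i$ is $1$-inductively pierced.

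Three neurons form a *Venn triple* if the code shows all eight patterns on them.

**Definition 2.2.** A curve $\lambda$ of a generic diagram $d$ is *removable* if the closed disc it bounds either misses all other curves, or meets just one of them, in a single crosscut. In the first case $\lambda$ *sits on* a region of $d-\lambda$, and in the second it *sits on* the arc of $d-\lambda$ containing the crosscut. The diagram is *dismantlable* if it can be reduced to the empty diagram by deleting removable curves one at a time.

We use the following standard consequence of the Schoenflies theorem (see [Moi77] for background). It is obtained by shrinking a disc and sliding it along its site.

> **(T)** Let $d'$ be generic, and let $\lambda$ and $\tilde\lambda$ be two ways of adding a removable curve on the same site of $d'$. Then some homeomorphism of the plane takes $\lambda$ to $\tilde\lambda$, maps every site of $d'$ to itself, and preserves the direction of every curve of $d'$.

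The implication (b)⇒(a) below is essentially Lemma 3.5 of Hoch, Muthiah and Obatake [HMO18]. We include a full proof because we need the statement for each individual diagram.

**Proposition 2.3.** *For a generic diagram $d$, the following are equivalent.*

- (a) *$d$ is well-formed and $\mathcal C(d)$ is $1$-inductively pierced.*
- (b) *$d$ is well-formed and $\mathcal C(d)$ has no Venn triple.*
- (c) *Any two curves cross at most twice, and the crossing graph is a forest.*
- (d) *$d$ is dismantlable.*

*Proof.* (a)⇒(b). The first member of a Venn triple to be deleted lies in at least four codewords at that time. A $0$- or $1$-piercing lies in at most two.

(b)⇒(c). Suppose $\lambda_i$ and $\lambda_j$ cross. If a third field $U_k$ contained one of their crossings but not another, the regions around these two points would make $i,j,k$ a Venn triple. Hence the same four zones meet at every crossing of $\lambda_i$ and $\lambda_j$. These zones are connected, so three crossings would give a plane drawing of $K_{3,4}$. There are therefore exactly two crossings, $x$ and $x'$.

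Join $x$ to $x'$ by a simple path through each of the four zones. The four paths divide the sphere into four faces. The four components of $(\lambda_i\cup\lambda_j)\setminus\{x,x'\}$ alternate with the paths around $x$, so they lie in different faces. All other curves miss the paths. Thus no connected union of other curves meets both $\lambda_i$ and $\lambda_j$, and the edge $ij$ lies on no cycle of the crossing graph.

(c)⇒(d). Condition (c) survives the deletion of a curve, so it suffices to find one removable curve. Among the curves of degree at most one in the crossing graph, choose $\lambda$ whose field $U$ is minimal under inclusion. Let $S$ be the set of curves contained in $U$, and suppose $S\neq\emptyset$.

A curve crossing a member of $S$ is either in $S$ or is the neighbor of $\lambda$. Consider the forest induced on $S$ together with this neighbor, if it exists. A forest with at least two vertices has two vertices of degree at most one, so some member of $S$ has degree at most one in this forest, and hence in the whole crossing graph. Its field is properly contained in $U$, a contradiction. Thus $S=\emptyset$ and $\lambda$ is removable.

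(d)⇒(a). Adding a removable curve takes a disc out of one region, or a half-disc out of each of two adjacent regions. These regions stay connected, and the one or two new regions have distinct new codewords. So well-formedness is preserved and the new neuron is a $0$- or $1$-piercing. The claim follows by induction. ∎

### 2.2. Weightings and area-universality

A *weighting* of a diagram is a positive function on its regions with sum $1$. A weighting of a code is a positive function on its codewords with sum $1$. For well-formed diagrams the two notions agree.

A *redrawing* of $d$ is its image under a homeomorphism of the plane, and we keep the same names for corresponding sites. It is a *convex redrawing in $X$* if all fields are convex and their closures lie in $X$. We write $|A|$ for the area of a planar set $A$.

**Definition 2.4.** A generic diagram is *convexly area-universal* if, for every weighting $w$, there are a bounded open convex set $X$ and a convex redrawing in $X$ such that $|R\cap X|=w(R)\,|X|$ for every region $R$.

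Here $X$ may depend on $w$. In our construction $X$ can be fixed in advance, and area can be replaced by any *occupancy measure* on $X$. By this we mean a Borel probability measure on $X$ that vanishes on every line.

### 2.3. Tools from convexity and topology

Convex sets are assumed to be Borel. A *log-concave measure* on $\mathbb R^m$ is a finite measure with a log-concave density. Examples are Gaussian measures and volume restricted to a convex body. We use four classical results.

- **John's theorem** [Sch14]. A bounded planar convex set with nonempty interior contains an open ellipse whose closure, dilated by $2$ about its center, covers the set.
- **Blaschke's selection theorem** [Sch14]. A uniformly bounded sequence of nonempty compact convex sets has a subsequence converging in the Hausdorff metric to a compact convex set. Along this subsequence the indicator functions converge in $L^1$, and each compact subset of the interior of the limit eventually lies in the interiors of the sets.
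- **Borell's theorem** [Bor74, Bor75]. A weak limit of log-concave probability measures has a log-concave density with respect to Lebesgue measure on the affine hull of its support.
- **Janiszewski's theorem** [New51], in the following special case. If none of finitely many pairwise disjoint closed subsets of the sphere separates two given points, then their union does not separate them.

## 3. Prescribed Areas and the Theory of Piercings

In this section we show that dismantlable diagrams admit every weighting.

**Theorem 3.1.** *Let $d$ be a dismantlable diagram with a weighting $w$. Let $X\subseteq\mathbb R^2$ be open and convex, and let $\mu$ be an occupancy measure on $X$. Then $d$ has a convex redrawing in $X$ whose fields are polygons and in which $\mu(R)=w(R)$ for every region $R$.*

We add the curves one at a time. The difficulty is that a late curve may have to enclose almost all of the mass of the regions it enters, and these regions are usually not convex. We therefore set aside convex room in advance on every site.

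The first ingredient is a planar case of the uneven ham sandwich theorem of Bárány, Hubard and Jerónimo [BHJ08]. We prove the version we need.

**Lemma 3.2.** *Let $K\subseteq X$ be bounded, open and convex, and let a line $\ell$ divide it into open parts $K^+$ and $K^-$. If $0<a^\pm<\mu(K^\pm)$, there is an open half-plane $H$ with $\mu(K^\pm\cap H)=a^\pm$. Its boundary crosses $\ell$ at a point of $K$, and $H$ may be chosen to contain either end of $\ell$.*

*Proof.* Take $\ell$ vertical, with $K^+$ on the right, and put $a=a^++a^-$. For each $\theta$, choose a half-plane $H_\theta$ with inner normal $(\cos\theta,\sin\theta)$ and $\mu(K\cap H_\theta)=a$. Any two choices are nested, so $g(\theta)=\mu(K^+\cap H_\theta)$ is well defined.

Since lines are null, the measures of $K^\pm\cap H$ depend continuously on the half-plane $H$. The boundary of $H_\theta$ meets the bounded set $K$, so passing to convergent subsequences of half-planes shows that $g$ is continuous. Now

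$$g(0)=g(2\pi)=\min\{a,\mu(K^+)\}>a^+,\qquad g(\pi)=a-\min\{a,\mu(K^-)\}<a^+.$$

So $g(\theta)=a^+$ has a solution in $(0,\pi)$ and one in $(\pi,2\pi)$. The corresponding half-planes contain opposite ends of $\ell$. The boundary of either one divides both $K^+$ and $K^-$, so by convexity it crosses $\ell$ inside $K$. ∎

**Definition 3.3.** A *reserve for a region* $R$ is an open convex subset of $R\cap X$. A *reserve for an arc* $e$ is an open convex set $K\subseteq X$ whose intersection with the curves is nonempty, lies in $e$, and equals $K\cap\ell$ for some line $\ell$. A *flag* is a pair $(s,R)$ consisting of a site $s$ and a region $R$, where $s=R$ or $s$ is an arc bordering $R$.

The two halves of a reserve for an arc lie in the two regions bordering that arc. We now state the strengthening of Theorem 3.1 that can be proved by induction.

**Proposition 3.4.** *In the setting of Theorem 3.1, let numbers $b(s,R)>0$ be given for all flags, with*

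$$\sum_s b(s,R)<w(R)\quad\text{for every region }R. \tag{2}$$

*Then there is a redrawing as in Theorem 3.1, together with pairwise disjoint reserves $K_s$ for all sites $s$, such that $\mu(K_s\cap R)\ge b(s,R)$ for every flag.*

*Proof.* We use induction on the number of curves. If there are none, the only site is the plane, and we take $X$ as its reserve. Otherwise let $\lambda$ be a removable curve such that $d'=d-\lambda$ is dismantlable. Let $w'$ be the weighting of $d'$ obtained by adding the weights of regions that merge. We define numbers $b'$ for $d'$ in two cases. Flags that are not mentioned keep their values from $b$.

(*Case 1: $\lambda$ sits on a region $\hat R$.*) The curve splits $\hat R$ into an inner region $N$ and an outer region $R$. Put

$$b'(\hat R,\hat R)=w(N)+b(\lambda,R)+b(R,R)+\eta .$$

For small $\eta>0$, condition (2) holds for $b'$ and $w'$, and we apply the induction hypothesis. An open convex set is exhausted by convex polygons. So there is an open convex polygon $K$, with closure in $K_{\hat R}$, such that $\mu(K)>w(N)+b(\lambda,R)+b(R,R)$.

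Cut $K$ by three parallel lines into four open strips, so that the first three have measures

$$b(N,N),\qquad w(N)-b(N,N),\qquad b(\lambda,R).$$

The second strip has measure greater than $b(\lambda,N)$ by (2), and the fourth has measure greater than $b(R,R)$. Draw $\lambda$ as the boundary of the part of $K$ before the middle line. Let $K_N$ be the first strip, $K_R$ the fourth, and $K_\lambda$ the part of $K$ between the first and third lines. These have the required measures.

(*Case 2: $\lambda$ sits on an arc $e$.*) Let $\hat R^\pm$ be the regions of $d'$ bordering $e$. The curve splits $\hat R^\pm$ into an inner region $N^\pm$ and an outer region $R^\pm$, separated by an arc $\lambda^\pm$ of $\lambda$. It splits $e$ into an inner arc $e_0$ and outer arcs $e_1,e_2$, which coincide if $e$ is a closed curve. Let $\beta^\pm=b(e_2,R^\pm)$ if $e_1\ne e_2$, and let $\beta^\pm=0$ otherwise. Put

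$$b'(e,\hat R^\pm)=\beta^\pm+w(N^\pm)+b(\lambda^\pm,R^\pm)+b(e_1,R^\pm)+\eta .$$

The sum of $b'$ over the flags at $\hat R^\pm$ is $w(N^\pm)+\sum_s b(s,R^\pm)+\eta$. So (2) holds for small $\eta>0$, and we apply the induction hypothesis. Let $\ell$ be the line of the reserve $K_e$, and use superscripts $\pm$ for the parts of a set on its two sides. Choose an open convex polygon $K$, with closure in $K_e$, such that $\mu(K^\pm)>b'(e,\hat R^\pm)-\eta$.

If $e_1\neq e_2$, use Lemma 3.2 to cut an open piece $K_{e_2}$ with measures $\beta^\pm$ from the end of $K$ facing $e_2$, and let $L$ be the remaining open polygon. If $e_1=e_2$, let $L=K$. Use the lemma again to cut an open piece $U$ with $\mu(U^\pm)=w(N^\pm)$ from $L$, at the same end if a first cut was made. Let $\ell'$ be the cutting line, $o=\ell\cap\ell'\in L$, and $V$ the remaining open piece. Draw $\lambda$ as $\partial U$. We have

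$$\mu(U^\pm)>b(e_0,N^\pm)+b(N^\pm,N^\pm)+b(\lambda^\pm,N^\pm),$$
$$\mu(V^\pm)>b(\lambda^\pm,R^\pm)+b(e_1,R^\pm),$$

where the first inequality is (2) for $N^\pm$.

Inside $L$ the diagram consists only of the two lines $\ell$ and $\ell'$ through $o$. The measure of a sector at $o$ depends continuously on its bounding rays. Hence we can divide the four quadrants by rays from $o$ as follows.

- Going from $\ell$ to $\ell'$, divide $U^\pm$ into three sectors of measures at least $b(e_0,N^\pm)$, $b(N^\pm,N^\pm)$ and $b(\lambda^\pm,N^\pm)$.
- Going from $\ell'$ to $\ell$, divide $V^\pm$ into two sectors of measures at least $b(\lambda^\pm,R^\pm)$ and $b(e_1,R^\pm)$.

Let $K_{N^\pm}$ be the middle sector of $U^\pm$. Along each of the four rays of $\ell\cup\ell'$, merge the two adjacent sectors into one open sector. Each merged sector lies in a half-plane bounded by $\ell$ or $\ell'$, so it is convex. It meets the curves only along the ray in question. The four merged sectors are therefore reserves for $e_0,e_1,\lambda^+,\lambda^-$, with the required measures.

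In both cases the new polygon is a removable curve on the correct site. By (T), the result is a redrawing of $d$, and its regions have the prescribed measures. The new closed field and all new reserves lie in one old reserve, which we discard. The other old reserves are disjoint from it, so they remain valid. ∎

*Proof of Theorem 3.1.* Apply Proposition 3.4 with all $b(s,R)$ sufficiently small. ∎

The proof is a drawing procedure. One first computes the numbers $b$ while deleting curves. One then adds the curves in the opposite order, using a bounded number of cuts for each.

## 4. Obstructions to Prescribing Areas

By Proposition 2.3, a generic diagram that is not dismantlable has a Venn triple or a disconnected zone. We treat the two possibilities in turn.

### 4.1. Three convex sets

For sets $U_1,U_2,U_3$ and $c\in\{0,1\}^3$, let $Z_c$ be the set of points with codeword $c$. Write

$$P_1=Z_{011},\quad P_2=Z_{101},\quad P_3=Z_{110},\qquad E=Z_{100}\cup Z_{010}\cup Z_{111}.$$

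Thus $U_i$ misses $P_i$ and contains the other two sets $P_j$. The set $E$ is the part of $U_1\cup U_2$ on which $U_3$ disagrees with the symmetric difference of $U_1$ and $U_2$.

**Theorem 4.1.** *There is an absolute constant $\kappa\in(0,1]$ such that, for every $m$, every log-concave measure $\mu$ on $\mathbb R^m$, and all convex sets $U_1,U_2,U_3\subseteq\mathbb R^m$,*

$$\mu(E)\ \ge\ \kappa\,\min_i\mu(P_i).$$

We prove this first for area, then for log-concave measures in the plane, and then in all dimensions. The first lemma lets us assume that the three measures on the right are equal.

**Lemma 4.2.** *Let $\mu$ be an absolutely continuous measure on $\mathbb R^2$. Let $U_1,U_2,U_3$ be convex sets of finite measure, and suppose $a=\min_i\mu(P_i)>0$. After intersecting all three sets with a suitable convex set, we have $\mu(P_i)=a$ for every $i$, and $\mu(E)$ has not increased.*

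*Proof.* For $s\in(0,\infty]$, the open $s$-neighborhood $T_s$ of $U_1$ is convex and contains $P_2$ and $P_3$. Boundaries of convex sets are null, so $\mu(P_1\cap T_s)$ is continuous in $s$. It tends to $0$ as $s\to0$ and equals $\mu(P_1)$ at $s=\infty$. Intersect with a set $T_s$ for which it equals $a$. Then repeat with the indices $2$ and $3$. ∎

**Lemma 4.3.** *There is $\kappa_0>0$ such that $|E|\ge\kappa_0\min_i|P_i|$ for all bounded convex sets $U_1,U_2,U_3\subseteq\mathbb R^2$.*

*Proof.* Suppose not. By Lemma 4.2 and scaling, there is a sequence of triples with all $|P_i|=1$ and with $|E|\to0$. We may assume $|E|\le1$, so that $|U_1|,|U_2|\le3$.

Since $|U_1\cap U_2|\ge1$, John's theorem gives an area-preserving affine map after which $U_1\cap U_2$ contains the open disc of area $1/4$ about the origin. Convex sets of area at most $3$ containing this disc lie in a fixed larger disc $B$. Replacing $U_3$ by $U_3\cap B$ changes neither $E$ nor any $P_i$. By Blaschke's theorem, a subsequence of the closures converges to compact convex sets $A_1,A_2,A_3$ for which all $|P_i|=1$ and $|E|=0$.

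The set $A_1\setminus(A_2\cup A_3)$ is null and relatively open in the convex body $A_1$, so it is empty. Likewise $A_2\setminus(A_1\cup A_3)$ is empty. Hence $A_3$ contains the closures of $A_1\setminus A_2$ and $A_2\setminus A_1$.

Choose non-collinear points $o\in\operatorname{int}(A_1\cap A_2)$, $p\in A_1\setminus A_2$ and $q\in A_2\setminus A_1$. Let $p'$ be the last point of the segment $[o,p]$ in $A_2$, and $q'$ the last point of $[o,q]$ in $A_1$. These are interior points of the two segments. They lie in $A_1\cap A_2$, and all of $p,p',q,q'$ lie in $A_3$.

So the triangle $pp'q'$ lies in $A_1\cap A_3$, and the triangle $qp'q'$ lies in $A_2\cap A_3$. The two triangles share the side $p'q'$, and both $p$ and $q$ lie strictly on the side of the line $p'q'$ opposite to $o$. They therefore overlap in positive area. This gives $|A_1\cap A_2\cap A_3|>0$, contradicting $|E|=0$. ∎

**Lemma 4.4.** *Theorem 4.1 holds for $m=2$, with $\kappa=\min\{1,\kappa_0t^4/2\}$ and $t=1/24$.*

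*Proof.* Let $f$ be the density of $\mu$. We may assume $\min_i\mu(P_i)>0$. By Lemma 4.2 and rescaling $\mu$, we may then assume that all $\mu(P_i)=1$. We may also assume $\mu(E)\le1$, so $\mu(U_1),\mu(U_2)\le3$.

Fix $i\in\{1,2\}$ and put $M_i=\sup_{U_i}f$. For $y\in U_i$, integrate the inequality $\sqrt{f(y)f(x)}\le f((x+y)/2)$ over $x\in U_i$. This gives

$$\sqrt{f(y)}\int_{U_i}\sqrt f\ \le\ 4\mu(U_i)\ \le\ 12 .$$

Hence $M_i<\infty$, and

$$\mu\big(U_i\cap\{f<t^2M_i\}\big)\ \le\ t\sqrt{M_i}\int_{U_i}\sqrt f\ \le\ 12t=\tfrac12. \tag{3}$$

By symmetry, assume $M:=M_1\ge M_2$. The set $P_3\subseteq U_1\cap U_2$ has measure $1$, so by (3) it contains a point where $f\ge t^2M$. Thus $M_2\ge t^2M$.

Let $T=\{f\ge t^4M\}$. By (3), $\mu(U_i\setminus T)\le1/2$ for $i=1,2$. The set $T$ is convex with finite positive area, so it is bounded. Each $P_j$ lies in $U_1$ or in $U_2$, where $f\le M$. Therefore

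$$|P_j\cap T|\ge\frac1{2M},\qquad |E\cap T|\le\frac{\mu(E)}{t^4M}.$$

Lemma 4.3, applied to the three sets $U_i\cap T$, gives $\mu(E)\ge\kappa_0t^4/2$. ∎

To pass to higher dimensions we use the bisection method of Gromov and Milman [GM87] and Lovász and Simonovits [LS93]. Localization with several constraints is developed by Fradelizi and Guédon [FG06]. We give the argument for the case at hand.

*Proof of Theorem 4.1.* We keep the constant $\kappa$ of Lemma 4.4. No line meets all three sets $P_i$. Indeed, if points $p_i\in P_i$ were collinear, the middle one, say $p_j$, would lie between two points of $U_j$ without lying in $U_j$. This settles $m=1$, so let $m\ge3$.

Suppose $\mu(E)<\kappa\mu(P_i)$ for all $i$. By regularity, there are compact sets $F_i\subseteq P_i$ and an open set $G\supseteq E$ with $\mu(G)<\kappa\mu(F_i)$ for all $i$. Let $K_0$ be a closed ball containing the $F_i$. For $\eta>0$ define

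$$g_i=\kappa\mathbf 1_{F_i}-\mathbf 1_G-\eta,\qquad v(K)=\Big(\int_Kg_i\,d\mu\Big)_{i=1,2,3}\in\mathbb R^3 .$$

The functions $g_i$ are bounded and upper semicontinuous. Fix $\eta$ so small that $v(K_0)$ has positive entries.

List all pairs $(\pi_j,y_j)$, $j\ge1$, where $\pi_j:\mathbb R^m\to\mathbb R^3$ is a coordinate projection and $y_j\in\mathbb Q^3$. Suppose $K_{j-1}$ is a compact convex set and $v(K_{j-1})$ has positive entries. For $u\in S^2$, let

$$H_u=\{x:\langle u,\pi_j(x)-y_j\rangle\ge0\}.$$

The map $u\mapsto v(K_{j-1}\cap H_u)$ is continuous, and its values at $u$ and $-u$ add up to $v(K_{j-1})$. It therefore induces an odd map from $S^2$ to the plane $\mathbb R^3/\mathbb R\,v(K_{j-1})$. By the Borsuk–Ulam theorem, there is a $u$ for which both values are multiples of $v(K_{j-1})$. At least one is a positive multiple. Let $K_j$ be the corresponding half of $K_{j-1}$, so that $v(K_j)$ again has positive entries.

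The convex set $K_\infty=\bigcap_jK_j$ has dimension at most $2$. Otherwise some $y_j$ would be an interior point of $\pi_j(K_\infty)$, which the $j$th cut rules out.

Let $\nu_j$ be the restriction of $\mu$ to $K_j$, normalized to be a probability measure. It is log-concave. A subsequence converges weakly to a probability measure $\nu$ supported on $K_\infty$. Since $\int g_i\,d\nu_j>0$, upper semicontinuity gives $\int g_i\,d\nu\ge0$. Hence

$$\kappa\,\nu(P_i)\ \ge\ \nu(E)+\eta\qquad(i=1,2,3). \tag{4}$$

In particular the support of $\nu$ meets every $P_i$, so it lies on no line. Its affine hull is thus a plane, on which $\nu$ has a log-concave density by Borell's theorem. Now (4) contradicts Lemma 4.4 for the intersections of $U_1,U_2,U_3$ with this plane. ∎

**Example 4.5.** Take a triangle of area $49$ with barycentric coordinates $t_1,t_2,t_3$, and let $U_i$ be its subset $\{t_i<3/7\}$. Each $P_i$ has area $14$, the zones $Z_{100}$, $Z_{010}$ and $Z_{001}$ have area $1$, and $Z_{111}$ has area $4$. So the best constant in Theorem 4.1 is at most $6/14=3/7$.

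### 4.2. Disconnected zones

A ring of four fields around a hole has no Venn triple, but its empty zone is disconnected. We now show that every disconnected zone obstructs area-universality. Two different area values suffice.

**Theorem 4.6.** *Let $d$ be a generic diagram in which two distinct regions $R,R'$ have the same codeword $c$. Assign area $\delta$ to every region other than $R,R'$ whose codeword contains $c$, and area $1$ to all remaining regions. If $\delta>0$ is small enough, then no convex redrawing in a bounded open convex set $X$ has these areas, measured within $X$.*

For a unit vector $u$, let $\operatorname{wd}_u(W)$ denote the width of a compact set $W$ in direction $u$.

**Lemma 4.7.** *Let $W\subseteq W'$ be compact convex planar sets with $|W|>0$. Then for every $u$,*

$$\operatorname{wd}_u(W')\le 2\,\frac{|W'|}{|W|}\,\operatorname{wd}_u(W).$$

*Moreover, $\operatorname{wd}_u(W)\le\sqrt{2|W|}$ for some $u$.*

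*Proof.* Let $h(W)$ be the length of the longest chord of $W$ perpendicular to $u$. Then

$$\tfrac12h(W)\operatorname{wd}_u(W)\le|W|\le h(W)\operatorname{wd}_u(W),$$

and likewise for $W'$. The first claim follows since $h(W')\ge h(W)$. For the second, take $u$ perpendicular to a diameter of $W$, so that $h(W)\ge\operatorname{wd}_u(W)$. ∎

*Proof of Theorem 4.6.* Let $d$ have $n$ curves and $r$ regions. Suppose that such redrawings exist for a sequence of values $\delta\to0$; we suppress the index of the sequence. We have $2\le|X|\le r$. By John's theorem, after area-preserving affine maps all the sets $X$ lie in one fixed disc. Put

$$K=X\cap\bigcap_{i\in c}U_i,\qquad W_j=\overline{U_j}\cap\overline K\quad(j\notin c).$$

Then $2\le|K|\le2+r\delta$ and $|W_j|\le r\delta$. Discard the empty $W_j$.

Call the connected components of $\bigcup_jW_j$ *clusters*. A cluster is *outer* if it meets $\partial K$, and *inner* otherwise. By passing to a subsequence, we may assume that the sets $W_j$ meet each other and $\partial K$ in a fixed pattern. We may also assume that $\overline K$ and each $\overline{U_j}$ converge to compact convex sets $K^*$ and $U_j^*$. Note that $|K^*|=2$.

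(*Step 1: clusters are thin.*) In a generic diagram, a point lying in the closures of several fields is a limit of points lying in all of them. So if $W_j$ meets $W_l$, their intersection contains a region and has area at least $\delta$. Lemma 4.7 gives

$$\operatorname{wd}_u(W_l)\le2r\operatorname{wd}_u(W_j\cap W_l)\le2r\operatorname{wd}_u(W_j).$$

The width of a connected union is at most the sum of the widths of its members. Hence, for every cluster $S$, every $W_j\subseteq S$ and every $u$,

$$\operatorname{wd}_u(S)\le n(2r)^n\operatorname{wd}_u(W_j). \tag{5}$$

By the second part of Lemma 4.7, $S$ lies in a strip of width $O(\sqrt\delta)$. It also lies in the fixed disc, so $|\operatorname{conv}S|\to0$.

(*Step 2: outer clusters stay near the boundary.*) Let $S$ be an outer cluster, and let $W_j\subseteq S$ meet $\partial K$. Since $\overline{U_j}\subseteq X$, the set $\overline{U_j}$ meets $\lambda_i$ for some $i\in c$. By genericity, $U_j$ then contains a region outside $U_i$, so $|U_j|\ge1$.

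In the limit, $|U_j^*|\ge1$ and $|U_j^*\cap K^*|=0$. These two convex bodies are therefore separated by a line $\ell$, which misses the interior of $K^*$. Every limit of points of the sets $W_j$ lies in $U_j^*\cap K^*\subseteq\ell$. So $W_j$ lies within distance $o(1)$ of $\ell$. By (5), with $u$ normal to $\ell$, the same holds for $S$.

(*Step 3: the clusters cannot separate $R$ from $R'$.*) Fix a compact convex set $L$ in the interior of $K^*$ with $|L|>3/2$. For small $\delta$, the set $L$ lies in $K$, and by Step 2 it misses every outer cluster. Since $K\setminus R$ and $K\setminus R'$ have area at most $1+r\delta<3/2$, we can choose $x\in R\cap L$ and $x'\in R'\cap L$.

On the sphere $\mathbb R^2\cup\{\infty\}$, let $T$ be the union of the complement of $K$ and the outer clusters. The segment $[x,x']\subseteq L$ misses $T$, so $T$ does not separate $x$ from $x'$.

Now let $S$ be an inner cluster. The regions $R$ and $R'$ are connected and miss $S$. By Step 1, for small $\delta$ each of them meets the complement of $\operatorname{conv}S$, which is connected. So $S$ does not separate $x$ from $x'$ either.

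The set $T$ and the inner clusters are closed and pairwise disjoint. By Janiszewski's theorem, $x$ and $x'$ lie in one component of the complement of their union. This complement is $K\setminus\bigcup_{j\notin c}\overline{U_j}$, which misses all the curves. Hence $R=R'$, a contradiction. ∎

**Remark.** Theorem 4.6 needs the area of the outer region to be prescribed. Two rectangles forming a plus sign have disconnected zones, yet their five bounded regions can be given any positive areas. Theorem 4.1 does not involve the outer region.

## 5. Conclusion: Drawing Place Fields from Firing Frequencies

We asked when convexity places no restriction on the frequencies of the codewords. The next two theorems summarize the answer, first for diagrams and then for codes.

**Theorem 5.1.** *For a generic Euler diagram $d$, the following are equivalent.*

1. *$d$ is convexly area-universal.*
2. *$d$ is well-formed and $\mathcal C(d)$ is $1$-inductively pierced.*
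3. *Any two curves of $d$ cross at most twice, and the crossing graph is a forest.*
4. *For every open convex $X\subseteq\mathbb R^2$, every occupancy measure $\mu$ on $X$ and every weighting $w$, there is a redrawing of $d$ by convex polygons in $X$ with $\mu(R)=w(R)$ for all regions $R$.*

*Proof.* By Proposition 2.3, statements (2) and (3) are equivalent, and they imply that $d$ is dismantlable. Theorem 3.1 then gives (4). Taking $\mu$ uniform on a square shows that (4) implies (1).

Assume (1). Theorem 4.6, after scaling, shows that every zone is connected, so $d$ is well-formed. If $\mathcal C(d)$ had a Venn triple, we could put weight close to $1/3$ on each of three regions showing the patterns $110$, $101$ and $011$ on that triple. This contradicts Theorem 4.1. So there is no Venn triple, and (2) follows from Proposition 2.3. ∎

For probability distributions on $\{0,1\}^n$, let $\|w-w'\|=\max_A|w(A)-w'(A)|$ be the total variation distance.

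**Theorem 5.2.** *Let $\mathcal C$ be a well-formed code on $n$ neurons, and let $\kappa$ be the constant of Theorem 4.1.*

1. *If $\mathcal C$ is $1$-inductively pierced, then every weighting of $\mathcal C$ is the codeword distribution of a well-formed diagram of convex polygons. The open convex planar stimulus space and its occupancy measure may be chosen in advance.*
2. *Otherwise, $\mathcal C$ has a weighting $w$ such that $\|w-w'\|\ge\kappa/12$ whenever $w'$ is the codeword distribution of $n$ convex sets under a log-concave probability measure, in any dimension.*

*Proof.* For (1), apply Theorem 5.1 to a well-formed diagram of $\mathcal C$.

For (2), Proposition 2.3 gives a Venn triple. Let $w^*$ be the uniform distribution on three codewords that show the patterns $110$, $101$ and $011$ on this triple. Put $\tau=\|w^*-w'\|$. Under $w'$, the event $E$ has probability at most $\tau$, and each $P_i$ has probability at least $1/3-\tau$. Theorem 4.1 gives $\tau\ge\kappa(1/3-\tau)$, so $\tau\ge\kappa/6$. Any weighting $w$ of $\mathcal C$ with $\|w-w^*\|\le\kappa/12$ has the required property. ∎

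So the worst-case error of a convex model for a well-formed code is either zero or at least an absolute constant. The neural ideal decides which case holds. By [GOY18], a code is $1$-inductively pierced exactly when its canonical form consists of quadratic pseudo-monomials, at most one for each pair of neurons, and the pairs that do not occur form a forest.

**Example 5.3.** The $17$-neuron code in the concluding section of [GOY18] is $1$-inductively pierced. By Theorem 5.2, any positive frequencies for its codewords are produced exactly by $17$ convex polygons in a square. The code $\{0,1\}^3$ is $2$-inductively pierced and can be drawn with three circles. However, if its frequencies are close enough to $1/3$ on each of $110$, $101$ and $011$, they come from no convex fields under a log-concave occupancy measure, in any dimension.

Three questions remain open. What is the best constant in Theorem 4.1? For ordinary area in a square, can the polygons of Theorem 3.1 be chosen with a bounded number of sides? Finally, for codes that are not well-formed, one may prescribe only the total measure of each zone and leave the diagram free. Which of these codes admit every weighting?
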